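# Spectral gradient projection methods without Lipschitz continuity: lower bounds for arbitrary step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Duan proved that a spectral gradient projection method converges for continuous strongly monotone equations, and that it converges linearly if the mapping is also locally Lipschitz continuous. We show that no choice of step sizes removes the Lipschitz condition, provided that the relaxation factors are bounded away from 2. There is a continuous strongly monotone mapping on $R^4$ for which, from almost every initial point and for all step sizes, the error after $k$ iterations is at least of order $1/\log k$. Linear convergence also fails, for all step sizes, on a mapping with any prescribed concave non-Lipschitz modulus of continuity. For Hölder exponent $\nu<1$, the error of the method of Liu and Duan can be at least of order $k^{-\nu/(1-\nu)}$, which is sharp for $\nu\le 1/2$. Finally, we allow arbitrary directions satisfying an angle condition and a bound on the trial step. Then arbitrarily many function evaluations may be needed, even in the plane. For unconstrained Hölder problems in a fixed dimension $n\ge2$, the optimal number of evaluations for these methods is of order $\log^2(1/\varepsilon)$.

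**Keywords:** constrained equations; spectral gradient method; projection method; modulus of continuity; lower bound

## 1 Introduction

Let $F:R^n\to R^n$ be continuous and monotone, and let $C\subseteq R^n$ be closed and convex. This paper concerns the speed of projection methods for the problem

$$F(x^*)=0,\qquad x^*\in C. \tag{1}$$

The hyperplane projection method of Solodov and Svaiter [1] finds a hyperplane that separates the current iterate from the solutions, and then projects onto it. It was combined with the spectral step size of Barzilai and Borwein [2] in [3, 4], and a framework for more general directions is given in [5]. An attraction of this approach is that global convergence needs no smoothness.

Liu and Duan [6] introduced a spectral method with a relaxation factor. It converges for every continuous strongly monotone $F$ [6, Theorem 2.1]. It converges linearly if $F$ is also Lipschitz continuous near the solution [6, Theorem 3.1], in analogy with the theorem of Dai and Liao [7] for minimization. The error bound required there follows from strong monotonicity, so Lipschitz continuity is the only hypothesis that separates the two theorems. Can it be weakened, perhaps with a better spectral coefficient or a better line search?

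We show that it cannot be replaced by any weaker modulus of continuity. In the following results $F$ is strongly monotone, and the relaxation factors do not exceed a fixed $\bar\gamma<2$.

1. For one continuous mapping on $R^4$, every choice of step sizes needs $\exp(c/\varepsilon)$ iterations to reach a small error $\varepsilon$ (Theorem 3.1). The step sizes may be unbounded and may be chosen with full knowledge of $F$.
2. For every concave non-Lipschitz modulus of continuity, there is a mapping on $R^4$ with that modulus for which no choice of step sizes gives $R$-linear convergence (Theorem 3.2). Both this result and the first hold for almost every initial point.
3. For Hölder exponent $\nu<1$, the method of [6] can need order $\varepsilon^{-(1-\nu)/\nu}$ iterations. This is its exact worst-case order when $\nu\le1/2$ (Theorem 3.3).
4. For arbitrary directions with an angle condition and a bounded trial step, we bound the number of evaluations from below in terms of the modulus of continuity. The bound can be arbitrarily large, and it is attained for unconstrained Hölder problems in fixed dimension (Theorems 4.1 and 4.2).

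The closest earlier examples that we know are those of Wolfe [8] and of Asl and Overton [9], where gradient methods with particular line searches stall at a kink of a convex function. We borrow their idea of a narrow valley. Their gradients are discontinuous, whereas our mappings are continuous and our first two results cover all line searches at once. The additional ingredient is a rotation that keeps every search ray away from the floor of the valley.

Upper bounds for extragradient-type methods with Hölder continuous operators are given in [10, 11]. Lower bounds for particular iterations, such as those in [12–14], concern Lipschitz continuous mappings. The oracle lower bounds of [15] apply to all algorithms, so they cannot exclude linear convergence in a fixed dimension, where cutting plane methods achieve it. To our knowledge, the lower bounds listed above are new.

Section 2 states the methods and analyzes one step on a family of mappings. Section 3 derives the rates for the spectral direction, Section 4 treats general directions, and Section 5 concludes.

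## 2 Algorithm and one-step analysis

All norms are Euclidean. We assume the following.

(A1) $F$ is continuous on $R^n$, and (1) has a solution $x^*$.

(A2) There is $\eta>0$ such that $\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in R^n$.

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(h)\ge h$. The last condition is a normalization. We say that $F$ has modulus $\omega$ if $\|F(x)-F(y)\|\le\omega(\|x-y\|)$ for all $x,y$. The modulus is *non-Lipschitz* if $\omega(h)/h\to\infty$ as $h\to0$.

Fix $\bar\gamma\in[1,2)$ and put $\delta=2-\bar\gamma$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that may depend on $F$, $x_0$ and the fixed parameters, but not on $k$ or on the step sizes chosen.

**Algorithm 2.1**

Step 0. Take $x_0\in C$ and put $k:=0$.

Step 1. Evaluate $F(x_k)$, and stop if it is zero.

Step 2. Choose a trial point $z_k$ with $\langle F(z_k),x_k-z_k\rangle>0$. This includes evaluating $F(z_k)$.

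Step 3. Choose $\gamma_k\in(0,\bar\gamma]$ and, with $P_C$ the projection onto $C$, compute

$$x_{k+1}=P_C[x_k-s_kF(z_k)],\qquad s_k=\gamma_k\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}.$$

Put $k:=k+1$ and return to Step 1.

We consider three rules for the trial point.

**(S)** *Spectral direction.* Here $z_k=x_k-t_kF(x_k)$, with any $t_k>0$ allowed by Step 2.

**(B)** *Backtracking.* This is (S) with constant $\gamma_k=\gamma$, where $t_k$ is the first of $\bar t_k,\rho\bar t_k,\rho^2\bar t_k,\dots$ for which $\langle F(z_k),F(x_k)\rangle\ge\sigma_k\|F(x_k)\|^2$. Here $0<\rho<1$, $\bar t_k\in[t_{\min},t_{\max}]\subset(0,\infty)$ and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,1)$.

**(D)** *General direction.* For fixed $\tau\in(0,1)$ and $M>0$,

$$\langle F(x_k),x_k-z_k\rangle\ge\tau\|F(x_k)\|\,\|x_k-z_k\|,\qquad \|x_k-z_k\|\le M\|F(x_k)\|.$$

**Remark 2.1** Both algorithms of [6] obey (S). The first obeys (B): in the notation of [6], $\bar t_k=\beta_k\theta_k$ and $\sigma_k=\sigma/\theta_k$, with $\sigma<r\le\theta_k\le\max\{1,r+1/\eta\}$. Rule (D) covers $z_k=x_k+\alpha_kd_k$ whenever $\alpha_k>0$ is bounded, $-\langle F(x_k),d_k\rangle\ge c_1\|F(x_k)\|^2$ and $\|d_k\|\le c_2\|F(x_k)\|$, with bounds fixed in advance.

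The following estimates are standard [1, 6].

**Lemma 2.1** *Under* (A1) *and* (A2), *Algorithm* 2.1 *satisfies* $\|x_{k+1}-x_k\|\le2\|x_k-z_k\|$ *and*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-s_k\big[\delta\langle F(z_k),x_k-z_k\rangle+2\eta\|z_k-x^*\|^2\big]. \tag{2}$$

*Proof* The Cauchy–Schwarz inequality gives $s_k\|F(z_k)\|\le2\|x_k-z_k\|$. For (2), expand $\|x_k-s_kF(z_k)-x^*\|^2$ and use $\langle F(z_k),z_k-x^*\rangle\ge\eta\|z_k-x^*\|^2$. Both estimates survive the nonexpansive projection. □

**Remark 2.2** In all lower bounds we take $x^*=0$ and $C=R^n$. Since (2) holds before the projection, they remain valid for any $C$ containing the ball of radius $\|x_0\|$ about the origin.

We now construct the examples for rule (S). Identify $R^4$ with $\mathbb C^2$ and put $\phi_0=\delta/100$.

**Assumption 2.1** The functions $g,\phi:(0,\infty)\to(0,\infty)$ are locally Lipschitz continuous, $g(0+)=0$, and almost everywhere

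$$\phi\le\phi_0,\qquad 0\le r\phi'\le\phi,\qquad 4\phi^2\le\frac{rg'}{g}\le1,\qquad g\phi^2\ge2r.$$

Thus $g$ and $\phi$ are nondecreasing, while $b(r):=g(r)/r$ is nonincreasing and $b\ge2/\phi^2$. Define

$$F(u,v)=(P(u),Q(v)),\qquad P(u)=e^{i\phi_0}u,\qquad Q(v)=b(|v|)e^{i\phi(|v|)}v,\quad Q(0)=0. \tag{3}$$

**Lemma 2.2** *The mapping* (3) *satisfies* (A1) *and* (A2) *with* $\eta=\cos\phi_0$. *If $\phi$ is constant, then* $|Q(v)-Q(w)|\le3g(|v-w|)$.

*Proof* Continuity follows from $g(0+)=0$. Put $\mu=rg'/g$ and $\psi=r\phi'$. At almost every radius $r$, the quadratic form of the Jacobian of $Q$, on a vector with radial part $a$ and tangential part $c$, equals

$$b\big[(\mu\cos\phi-\psi\sin\phi)a^2+(\psi\cos\phi-(1-\mu)\sin\phi)ac+c^2\cos\phi\big].$$

This is at least

$$b\,[2.9\phi^2a^2-\phi|ac|+0.99c^2]\ge b\phi^2(a^2+c^2)\ge2(a^2+c^2).$$

Integrating along segments that avoid the origin, and using continuity for the others, gives (A2).

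For the last claim, let $|v|\ge|w|>0$ and $h=|v-w|$. Since $b$ is nonincreasing, $g$ is subadditive. Hence

$$|Q(v)-Q(w)|\le g(|v|)-g(|w|)+g(|w|)\min\{2,h/|w|\}\le3g(h).\qquad\square$$

Consider one step of rule (S) from $x=(u,v)$ with $uv\ne0$. Write $z=(\tilde u,\tilde v)$, $x_+=(u_+,v_+)$, $F(x)=(P,Q)$ and $F(z)=(\tilde P,\tilde Q)$. Let $r,\tilde r,r_+$ be the moduli of $v,\tilde v,v_+$, and let $\phi=\phi(r)$ and $\tilde\phi=\phi(\tilde r)$. Step 3 gives

$$0<s\big(|\tilde P|^2+|\tilde Q|^2\big)\le\bar\gamma t\big(\langle P,\tilde P\rangle+\langle Q,\tilde Q\rangle\big). \tag{4}$$

By (A2), $0<\langle F(z),F(x)\rangle\le(1-\eta t)\|F(x)\|^2$. Hence $t<1/\eta\le2\cos\phi_0$, and therefore

$$|\tilde P|\le|P|=|u|,\qquad |u_+-u|\le s|u|. \tag{5}$$

Put $p=tb(r)$, so that $t|Q|=pr$ and $\tilde v/v=1-pe^{i\phi}$. Let $-\beta$ be the argument of this number, where $0<\beta<\pi-\phi$. By the law of sines,

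$$p=\frac{\sin\beta}{\sin(\phi+\beta)},\qquad \frac{\tilde r}{r}=\frac{\sin\phi}{\sin(\phi+\beta)}. \tag{6}$$

In particular $\tilde r\ge r\sin\phi$, so

$$\min\{|Q|,|\tilde Q|\}\ge G(r):=g(r\sin\phi(r))\ge g(r)\sin\phi. \tag{7}$$

Call the step *short* if $\phi+\beta\le2\pi/3$, and *long* otherwise. For a short step, (6) gives

$$\tilde r\le r,\qquad p=\cos\phi-\sin\phi\cot(\phi+\beta)\le1.01. \tag{8}$$

For a long step, $\langle Q,\tilde Q\rangle=|Q||\tilde Q|\cos(\phi+\beta-\tilde\phi)\le-0.49|Q||\tilde Q|$. Then (4) and (5) give

$$|Q||\tilde Q|\le3|u|^2. \tag{9}$$

The next lemma shows that no step can annihilate either component.

**Lemma 2.3** *Every step satisfies* $|u_+|\ge\frac14\delta\phi_0|u|$ *and* $r_+\ge\frac14\delta\phi\, r$.

*Proof* By (4), at least one of the following inequalities holds:

$$\text{(U)}\quad s|\tilde P|^2\le\bar\gamma t\langle P,\tilde P\rangle,\qquad\qquad \text{(V)}\quad s|\tilde Q|^2\le\bar\gamma t\langle Q,\tilde Q\rangle.$$

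We have $v_+/v=1-\lambda e^{i(\tilde\phi-\beta)}$ with $\lambda=s|\tilde Q|/r$. For a long step, $\pi/2<\beta-\tilde\phi<\pi$, so $r_+\ge r$. For a short step we have $\tilde\phi\le\phi$ and $|\tilde Q|\le|Q|$, and there are two cases.

Case 1: $\beta\ge(1+\delta/2)\phi$. Then $\delta\phi/2\le\beta-\tilde\phi<\pi$. Whatever $\lambda$ is, $r_+/r\ge\sin(\delta\phi/2)\ge\delta\phi/4$.

Case 2: $\beta<(1+\delta/2)\phi$. Then $\phi+\beta\le\delta/40$, and (6) gives

$$\bar\gamma p\le(2-\delta)\,\frac{2+\delta}{4+\delta}\Big(1+\frac{\delta}{100}\Big)\le1-\frac\delta6.$$

Under (V), $\lambda\le\bar\gamma p$. Under (U), we use $t=p/b\le\delta/100$ to get $s\le\bar\gamma t/(1-t)$, and so $\lambda\le\bar\gamma p/(1-t)\le1-\delta/7$. In either event, $r_+/r\ge1-\lambda\ge\delta/7$.

Now consider $u$. If (U) holds, the same two cases apply to the first component, with $p=t$ and $\phi=\tilde\phi=\phi_0$, and with (U) in the role of (V). If (V) holds, then $\langle Q,\tilde Q\rangle>0$, so the step is short. By (7) and (8),

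$$s\le\frac{2t|Q|}{|\tilde Q|}\le\frac{2.02}{b\sin\phi}\le\frac12,$$

and (5) completes the proof. □

When $u$ is small, a step can change it only at the expense of reducing $r$.

**Lemma 2.4** *Let* $G=G(r)$.

(a) *If $|u|\le G/2$, then the step is short, $s\le3r/G$ and $r_+\le4r$.*

(b) *If $|u|\le\sqrt\phi\,G/2$, then $r-r_+\ge\frac12 s\,g(r)\phi^2$.*

*Proof* (a) A long step would contradict (7) and (9). Hence

$$s\|F(z)\|\le2t\|F(x)\|\le\sqrt5\,t|Q|\le3r,$$

which gives both bounds.

(b) By (4) and (5), $s|\tilde Q|^2\le2t\langle Q,\tilde Q\rangle+2t|u|^2$. Since $v=\tilde v+tQ$,

$$r_+^2=r^2-2s\langle\tilde Q,v\rangle+s^2|\tilde Q|^2\le r^2-2s\langle\tilde Q,\tilde v\rangle+2st|u|^2.$$

Here $\langle\tilde Q,\tilde v\rangle=g(\tilde r)\tilde r\cos\tilde\phi\ge0.99\,Gr\phi$. By (a) and (8), $t\le1.01r/G$, so $t|u|^2\le0.26\,Gr\phi$. Thus $r_+^2\le r^2-1.4\,sGr\phi$, and $r-r_+\ge0.7\,sG\phi$. Now apply (7). □

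**Lemma 2.5** *If $u_0v_0\ne0$, then under rule* (S) *we have $u_kv_k\neq0$ for all $k$, and*

$$|u_k|\asymp\|x_k\|\asymp\|x_{k+1}\|.$$

*Proof* The components stay nonzero by Lemma 2.3. If $|u|\le r$, then Lemma 2.4(b) applies, because $\sqrt\phi\,G/2\ge0.49\phi^{3/2}g(r)\ge r$. It gives $r_+\le(1-s)r$, so $r_+/|u_+|\le r/|u|$ by (5). If $|u|>r$, then $r_+\le\|x\|\le\sqrt2|u|\lesssim|u_+|$ by (2) and Lemma 2.3. Hence $r_k/|u_k|$ is bounded. The second comparison follows from Lemma 2.3 and (2). □

## 3 Convergence rate with the spectral direction

**Theorem 3.1** *For each $\bar\gamma\in[1,2)$ there is a continuous strongly monotone $F:R^4\to R^4$ with the following property. For every $x_0=(u_0,v_0)$ with $u_0v_0\ne0$ there is $c>0$ such that every sequence generated by Algorithm* 2.1 *with rule* (S) *satisfies*

$$\|x_k-x^*\|\ge\frac{c}{\log(k+2)}\qquad\text{for all }k\ge0.$$

*Proof* Use (3) with

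$$\Lambda(r)=\phi_0^{-1}+\max\{0,\log(1/r)\},\qquad \phi=\frac1\Lambda,\qquad g(r)=\frac{\max\{r,1\}}{\phi_0^3\sqrt{\log\Lambda(r)}}.$$

For $r<1$ we have $r\phi'=\Lambda^{-2}$ and $rg'/g=1/(2\Lambda\log\Lambda)\ge4\Lambda^{-2}$, since $\Lambda\ge100$. For $r>1$, $\phi$ is constant and $g$ is linear. The function $g\phi^2/r$ is smallest at $r=1$, where it exceeds 2. Thus Assumption 2.1 holds.

Let $K$ be large, in a sense depending only on $x_0$ and $\bar\gamma$. By Lemma 2.3,

$$\Lambda(r_{k+1})\le\Lambda(r_k)+\log(4\Lambda(r_k)/\delta).$$

Hence $\Lambda(r_k)\lesssim K\log K$ for $k\le K$. It follows that $\Lambda(r_k\sin\phi(r_k))\le K^2$, and so

$$G(r_k)\ge4/\sqrt{\log K}\qquad(k\le K). \tag{10}$$

Put $\varepsilon=1/\log K<\|x_0\|$. We may suppose that $\|x_K\|\le\varepsilon$. Let $k_0\geq1$ be the first index with $\|x_{k_0}\|\le\varepsilon$. Then $|u_{k_0}|\gtrsim\varepsilon$ by Lemma 2.5, and $\|x_k\|\le\varepsilon$ for all $k\ge k_0$. Define

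$$T(r)=\int_0^r\frac{dh}{g(h)\phi(h)^2}.$$

For $r\le1$ the integrand is at most $\Lambda(h)^3$, so $T(r)\lesssim r^{3/4}$. For $k_0\le k<K$ there are two cases.

Case 1: $r_k\ge K^{-2}$. Then $\phi(r_k)\ge1/(3\log K)$, so Lemma 2.4(b) applies by (10). Since $g\phi^2$ is nondecreasing, $s_k\le2[T(r_k)-T(r_{k+1})]$.

Case 2: $r_k<K^{-2}$. By (10), Lemma 2.4(a) applies. It gives $s_k\le K^{-2}\sqrt{\log K}$ and $T(r_{k+1})\lesssim K^{-3/2}$.

In both cases $s_k\le2[T(r_k)-T(r_{k+1})]+O(K^{-3/2})$. Therefore

$$\sum_{k=k_0}^{K-1}s_k\le2T(\varepsilon)+O(K^{-1/2})\le\frac12.$$

By (5), $|u_K|\ge|u_{k_0}|\prod_{k=k_0}^{K-1}(1-s_k)\ge|u_{k_0}|/2\gtrsim1/\log K$. Lemma 2.5 covers the finitely many smaller values of $K$. □

**Remark 3.1** The equation itself is not hard. Let $D$ be a closed ball containing $x_0$ and $x^*$. The damped iteration $x_{k+1}=P_D[x_k-F(x_k)/(\eta(k+2))]$ satisfies

$$\|x_{k+1}-x^*\|^2\le\frac{k}{k+2}\|x_k-x^*\|^2+O\big((k+2)^{-2}\big).$$

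So it needs only $O(\varepsilon^{-2})$ iterations under (A1) and (A2), whereas rule (S) can need $\exp(c/\varepsilon)$.

We next show that linear convergence is lost under every non-Lipschitz modulus.

**Theorem 3.2** *For each $\bar\gamma\in[1,2)$ and each modulus $\omega$, there is a strongly monotone $F:R^4\to R^4$ with modulus $\omega$ such that every sequence generated with rule* (S) *from a point with $u_0v_0\ne0$ satisfies*

$$\int_{\|x_K-x^*\|}^{1}\log\frac{\omega(h)}{h}\,\frac{dh}{h}\lesssim K\qquad(K\ge1). \tag{11}$$

*If $\omega$ is non-Lipschitz, then $\|x_K-x^*\|^{1/K}\to1$. If $\omega(h)=h+h^\nu$ with $0<\nu<1$, then $\|x_K-x^*\|\ge\exp(-O(\sqrt K))$.*

*Proof* Take $\phi\equiv\phi_0$ and $g(r)=2\phi_0^{-2}\sqrt{r\omega(r)}$. Then $rg'/g\in[1/2,1]$, and Assumption 2.1 holds. By Lemma 2.2, a small positive multiple of (3) has modulus $\omega$. Such a scaling does not change the sequences allowed by (S), so we work with (3) itself.

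By Lemma 2.3 and (7),

$$\frac{r_{k+1}}{r_k}\ge\max\Big\{\frac{\delta\phi_0}{4},\ s_kb(r_k)\sin\phi_0-1\Big\}\gtrsim1+s_kb(r_k).$$

Multiply these inequalities and use $r_K\le\|x_0\|$. By concavity of the logarithm,

$$\sum_{k<K}\min\{s_k,1\}\log(1+b(r_k))\le\sum_{k<K}\log(1+s_kb(r_k))\lesssim K. \tag{12}$$

Suppose that $|u_{k+1}|<|u_k|$. Then (5) and Lemma 2.3 give $\log(|u_k|/|u_{k+1}|)\lesssim\min\{s_k,1\}$. For $h\ge|u_{k+1}|$, Lemma 2.5 gives $h\gtrsim r_k$, and hence $\omega(h)/h\le b(h)^2\lesssim b(r_k)^2$. Therefore

$$\int_{|u_{k+1}|}^{|u_k|}\log\frac{\omega(h)}h\,\frac{dh}h\lesssim\min\{s_k,1\}\log(1+b(r_k)).$$

For the other indices this integral is nonpositive. Summing, and using (12) and $|u_K|\le\|x_K\|$, proves (11). The last two assertions follow from (11). □

**Remark 3.2** Together with [6, Theorem 3.1], this shows that a modulus guarantees the existence of linearly convergent step sizes in $R^4$ if and only if it is Lipschitz.

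For non-Lipschitz $\omega$, the example also applies to the iteration $x_{k+1}=x_k-\alpha_kF(x_k)$ of [2, 7], with arbitrary real $\alpha_k$. Indeed,

$$r_{k+1}/r_k\gtrsim1+|\alpha_k|b(r_k),\qquad |u_{k+1}/u_k|\ge\max\{\sin\phi_0,1-|\alpha_k|\}.$$

If $x_k\to0$, then (12) holds with $|\alpha_k|$ in place of $s_k$, and $b(r_k)\to\infty$. Thus $\sum_{k<K}\min\{|\alpha_k|,1\}=o(K)$, and the convergence is not $R$-linear.

For the line search used in [6], the loss under Hölder continuity is much larger.

**Theorem 3.3** *Let $0<\nu<1$, and use rule* (B).

(a) *There is a strongly monotone $F:R^4\to R^4$, $\nu$-Hölder continuous on bounded sets, such that $\|x_k-x^*\|\gtrsim(k+1)^{-\nu/(1-\nu)}$ whenever $u_0v_0\ne0$.*

(b) *If $\nu\le1/2$, then $\|x_k-x^*\|\lesssim(k+1)^{-\nu/(1-\nu)}$ for every $n$, every $C$ and every $F$ that satisfies* (A1) *and* (A2) *and is $\nu$-Hölder continuous on bounded sets.*

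*Proof* Put $a=(1-\nu)/\nu$ and $f_k=\|F(x_k)\|$. All tested points lie in a bounded set. A rejected step $t$ satisfies

$$(1-\sigma_{\max})f_k\le\|F(x_k-tF(x_k))-F(x_k)\|\lesssim(tf_k)^\nu.$$

Either $t_k/\rho$ was rejected or $t_k\ge t_{\min}$. In both cases,

$$t_k\gtrsim f_k^{\,a}. \tag{13}$$

(a) Use (3) with $\phi\equiv\min\{\phi_0,\sqrt\nu/2\}$ and $g(r)=2\nu^{-1}\phi^{-2}\max\{r^\nu,r\}$. Assumption 2.1 holds, and Hölder continuity follows from Lemma 2.2. We show that $y_k=r_k^\nu/|u_k|$ satisfies $y_k\asymp1$. We drop the index $k$.

By Lemmas 2.3 and 2.5, $y_+\gtrsim y$. By (13), $p=tb(r)\gtrsim y^{-a}$. If $y$ is sufficiently small, then $p\ge2$. The step is then long and $\tilde r\ge r$, so $|\tilde Q|\ge|Q|$. The line search, (5) and (9) give

$$s|\tilde Q|\ge\frac{\gamma\sigma_{\min}t}{1/|\tilde Q|+|\tilde Q|/|u|^2}\ge\frac{\gamma\sigma_{\min}}4\,t|Q|=\frac{\gamma\sigma_{\min}}4\,pr.$$

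Thus $r_+/r\ge\gamma\sigma_{\min}p/4-1$. Since $|u_+|\lesssim|u|$, we get $y_+\ge y$ for all sufficiently small $y$. Hence $y_k\gtrsim1$.

It follows that $\|F(x)\|\lesssim|Q|$ at every step. For a long step, (9) now gives $|\tilde Q|\lesssim|Q|$, and so $\tilde r\lesssim r$. For both kinds of step, $t|Q|\le r+\tilde r\lesssim r$, and Lemma 2.1 gives

$$\|x_+-x\|\lesssim r. \tag{14}$$

In particular $y_+\lesssim y$. If $y$ is sufficiently large, Lemma 2.4(b) applies and gives $r_+\le(1-s/\nu)r$. Then $r_+^\nu\le(1-s)r^\nu$, and $y_+\le y$ by (5). Hence $y_k\lesssim1$.

Now (14) gives $\|x_{k+1}-x_k\|\lesssim\|x_k\|^{1+a}$. With Lemma 2.5 and the mean value theorem, this yields $\|x_{k+1}\|^{-a}-\|x_k\|^{-a}\lesssim1$, which proves (a).

(b) This part adapts the usual backtracking analysis for Hölder operators (compare [10]). By (13),

$$\|F(z_k)\|\lesssim f_k+(t_kf_k)^\nu\lesssim(t_kf_k)^\nu.$$

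Since $\nu\le1/2$, it follows that $s_k\gtrsim t_k^{1-2\nu}f_k^{2-2\nu}\gtrsim f_k^{\,a}$.

Put $e_k=\|x_k-x^*\|$, so that $f_k\ge\eta e_k$. The line search gives $\langle F(z_k),x_k-z_k\rangle\ge(\sigma_{\min}/t_{\max})\|x_k-z_k\|^2$, so the bracket in (2) is $\gtrsim e_k^2$. Therefore $e_{k+1}^2\le e_k^2(1-ce_k^a)$ for some $c>0$. This implies $e_{k+1}^{-a}-e_k^{-a}\gtrsim1$ unless the method terminates. □

## 4 Convergence rate with general directions

In this section, a *method* is any possibly randomized procedure that carries out Algorithm 2.1 with rule (D) and learns about $F$ only through evaluations. It may store everything, and it may evaluate $F$ at arbitrary extra points in order to select $z_k$. Let $N(\varepsilon)$ be the number of evaluations made before it produces an iterate with $\|x_k-x^*\|\le\varepsilon$. Put

$$I_\omega(\varepsilon)=\int_\varepsilon^1\log\frac{2h}{\omega^{-1}(h)}\,\frac{dh}h.$$

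**Theorem 4.1** *There are $\eta,L>0$, depending only on $\bar\gamma,\tau,M$, with the following property. Let $n\ge2$ and $x_0=(1,0,\dots,0)$. For every modulus $\omega$ and every method, there is an $F$ with modulus $\omega$ that satisfies* (A1), (A2) *and*

$$\|F(x)\|\le L\|x-x^*\|\qquad(x\in R^n), \tag{15}$$

*and for which, almost surely, $N(\varepsilon)\ge\frac15I_\omega(3\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof* We hide a narrow passage at each scale, in the spirit of the bisection lower bounds of [15], and show that the method has to find every passage.

*Construction.* Write $x=(u,v)\in R^{n-1}\times R$, and let $|u|$ be the norm of $u$. Put $A=48/(\tau\delta)$. For $j\ge1$ let

$$\ell_j=8^{-j},\qquad n_j=\Big\lceil\frac{2\ell_j}{\omega^{-1}(\ell_j)}\Big\rceil,\qquad a_j(u)=4A\max\{0,\min\{|u|-\ell_j,\ 8\ell_j-|u|\}\}.$$

Divide $[0,\ell_j/(32A))$ into $n_j$ equal half-open cells. Choose one of them, $E_j$, uniformly at random and independently for each $j$. Let $\chi_j$ be the continuous function that is $-1$ below $E_j$, is $1$ above $E_j$, and is affine on $E_j$. Define

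$$F(u,v)=2\eta\,(u,Q(u,v)),\qquad Q(u,v)=16A^2v+\sum_{j\ge1}a_j(u)\chi_j(v),$$

where $\eta=1/(6000A^2\max\{1,M\})$.

At most one $a_j$ is nonzero at any point. Hence $Q$ is $4A$-Lipschitz in $u$, and $Q-16A^2v$ is nondecreasing in $v$. For any increment $\Delta x=(\Delta u,\Delta v)$,

$$\langle\Delta F,\Delta x\rangle\ge2\eta\big(|\Delta u|^2+16A^2|\Delta v|^2-4A|\Delta u||\Delta v|\big)\ge\eta\|\Delta x\|^2.$$

Also (15) holds with $x^*=0$ and $L=34A^2\eta$.

We have $a_j\le14A\ell_j$, and $E_j$ has length at least $\omega^{-1}(\ell_j)/(96A)$. So changing $v$ by $h$ changes $a_j\chi_j$ by at most

$$2688A^2\ell_j\min\{1,h/\omega^{-1}(\ell_j)\}\le2688A^2\omega(h).$$

It follows that $F$ has modulus $\omega$.

*The iterates satisfy $|v|\le|u|$.* As before, a tilde refers to the trial point and a plus sign to the next iterate. If $|v|\le|u|$, then (D), (15) and Lemma 2.1 give

$$\|z-x\|\le|u|/50,\qquad\|x_+-x\|\le|u|/50. \tag{16}$$

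This yields $|v_+|\le|u_+|$ when $|v|\le|u|/2$. Otherwise $\tilde v$ and $v_+$ have the sign of $v$, and $|\tilde v|\ge|\tilde u|/3$. If $a_j(\tilde u)\ne0$, then $|\tilde v|>\ell_j/3$, so $\chi_j(\tilde v)$ has that sign too. Thus $\tilde Q$ has the sign of $v$, and $|\tilde Q|\ge|\tilde u|$. Hence $|v|-|v_+|\ge|u-u_+|$, and again $|v_+|\le|u_+|$.

*Each passage must be found.* Fix $j$ and a point $\theta\in E_j$. If $2\ell_j\le|u|\le6\ell_j$ and $v\notin E_j$, then $a_j(u)\ge4A|u|/3$, and consequently

$$|Q|\ge A|u|,\qquad \operatorname{sign}Q=\operatorname{sign}(v-\theta). \tag{17}$$

Suppose that (17) holds at both $x$ and $z$, and take $v>\theta$; the other case is symmetric. The angle condition gives

$$v-\tilde v\ge(\tau-1/A)\|x-z\|\ge\tfrac12\tau\|x-z\|.$$

Hence $|\langle\tilde u,u-\tilde u\rangle|\le\frac{\delta}{24}|\tilde Q|(v-\tilde v)$. The inequality in Step 2 therefore forces $\tilde Q>0$, that is, $\tilde v>\theta$. By Step 3,

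$$0<v-v_+\le\bar\gamma(1+\delta/24)(v-\tilde v)\le(2-\delta/2)(v-\theta).$$

This implies $|v_+-\theta|\le|v-\theta|-\frac\delta4|v-v_+|$. Since $|u-u_+|\le|v-v_+|/A$, we obtain

$$|u-u_+|\le\tfrac1{12}\big(|v-\theta|-|v_+-\theta|\big). \tag{18}$$

By (16), the first iterate with $|u|\le4.5\ell_j$ has $|u|\ge4\ell_j$ and $|v-\theta|\le6\ell_j$. Until an evaluation is made in

$$S_j=\{(u,v):2\ell_j\le|u|\le6\ell_j,\ v\in E_j\},$$

induction with (16) and (18) keeps all later iterates in $3.5\ell_j\le|u|\le5\ell_j$. Thus an iterate of norm at most $3\ell_J$ appears only after evaluations in each of $S_1,\dots,S_J$.

*Counting.* Fix the random choices of the method. For $\ell_j<|u|\le8\ell_j$, the value $F(u,v)$ is determined by the point and by one of three symbols, which says whether $v$ is below, inside or above $E_j$. The symbol "inside" identifies $E_j$. Values at other points do not depend on the cells.

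There are therefore at most $3^N$ histories of $N$ evaluations, and a history that meets all of $S_1,\dots,S_J$ determines $E_1,\dots,E_J$. Put $\Pi_J=n_1\cdots n_J\ge2^J$. The probability of meeting all these sets within $\frac12\log_3\Pi_J$ evaluations is at most $\Pi_J^{-1/2}\le2^{-J/2}$. By the Borel–Cantelli lemma and Fubini's theorem, there is a fixed choice of cells for which, almost surely, this happens for only finitely many $J$.

Since $h/\omega^{-1}(h)$ is nonincreasing, $\log\Pi_J\ge I_\omega(\ell_J)/\log8$. Take the largest $J$ with $3\ell_J\ge\varepsilon$. Then $\ell_J<3\varepsilon$, and the claim follows from $2\log3\,\log8<5$. □

**Corollary 4.1** *In Theorem* 4.1 *the following hold almost surely.*

(a) *If $\omega$ is non-Lipschitz, then $N(\varepsilon)/\log(1/\varepsilon)\to\infty$.*

(b) *If $\omega(h)=h+h^\nu$ with $0<\nu<1$, then $N(\varepsilon)\gtrsim\log^2(1/\varepsilon)$ for small $\varepsilon$.*

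(c) *For any nonincreasing $\Phi:(0,\infty)\to(0,\infty)$, the modulus can be chosen so that $N(\varepsilon)\ge\Phi(\varepsilon)$ for small $\varepsilon$.*

*Proof* Parts (a) and (b) follow from the definition of $I_\omega$. For (c), take $\omega^{-1}(h)=\int_0^h e^{-5\Phi(t/9)}\,dt$. The interval $[3\varepsilon,9\varepsilon]$ alone then contributes at least $5\Phi(\varepsilon)$ to $I_\omega(3\varepsilon)$. □

**Remark 4.1** By (A2) and (15), the fixed step iteration $x_{k+1}=x_k-\eta L^{-2}F(x_k)$ converges $Q$-linearly on all of these examples, with factor $\sqrt{1-\eta^2/L^2}$. This factor does not depend on $\omega$.

We finally show that the order in Corollary 4.1(b) is attained. The method below is not matrix-free, and its only purpose is to prove sharpness. It uses the center of gravity method (see [15]) and Grünbaum's theorem [16]: a halfspace whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.

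**Theorem 4.2** *Let $C=R^n$ and let $\eta$ be known. There is a deterministic method with rule* (D) *and $\gamma_k=1$ that, under* (A1)*–*(A2), *makes finitely many evaluations per iteration and satisfies*

$$\|F(x_{k+1})\|\le\tfrac{1+q}{2}\|F(x_k)\|,\qquad q=\max\{\tfrac{1+\tau}2,\ 1-\tfrac{M\eta}2\}. \tag{19}$$

*If $F$ is also Hölder continuous on bounded sets, then $N(\varepsilon)=O(\log^2(1/\varepsilon))$ for fixed $n$.*

*Proof* Write $x=x_k$ and $f=\|F(x)\|>0$. The operator $H(z)=F(z)+qf\,\partial\|z-x\|$ is maximal monotone and strongly monotone, so it has a unique zero $z^*$. Since $q<1$, we have $z^*\ne x$. With $\ell=\|x-z^*\|$ and $w=(x-z^*)/\ell$, we have $F(z^*)=qfw$. By (A2),

$$\langle F(x),w\rangle\ge qf+\eta\ell,\qquad\text{and hence}\qquad\ell\le(1-q)f/\eta\le Mf/2.$$

Call a trial point *acceptable* if it satisfies (D) and Step 2, and the resulting iterate satisfies (19). This can be checked with two evaluations. The trial point $z^*$ gives $x_+=z^*$ and satisfies all these conditions strictly. By continuity, every point of some ball about $z^*$ is acceptable.

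Start with the ball $\Omega_0$ of radius $2f/\eta$ about $x$. Test the center of gravity $y_i$ of $\Omega_i$. If it is not acceptable, take $h_i\in H(y_i)$, which is nonzero, and put

$$\Omega_{i+1}=\{y\in\Omega_i:\langle h_i,y-y_i\rangle\le0\}.$$

Each $\Omega_i$ contains $z^*$ in its interior. Let $0<\zeta\le f/\eta$. By Grünbaum's theorem, after $O(n\log(2f/(\eta\zeta)))$ cuts some $y$ with $\|y-z^*\|\le\zeta$ has been removed. For the cut $i$ that removed it,

$$\eta\|y_i-z^*\|^2\le\langle h_i,y_i-z^*\rangle\le\langle h_i,y-z^*\rangle\le\|h_i\|\zeta. \tag{20}$$

The vectors $h_i$ are bounded uniformly in $i$ and $k$. So the search terminates.

Now let $F$ be $\nu$-Hölder continuous on bounded sets. Since $\|F(x)-F(z^*)\|\ge(1-q)f$, we have $\ell\gtrsim f^{1/\nu}$. Let $\|z-z^*\|\le\xi:=cf^{1/\nu^2}$, where $c>0$ is small. Then

$$\Big\|\frac{x-z}{\|x-z\|}-w\Big\|\le\frac{2\xi}\ell,\qquad\Big\|\frac{F(z)}{\|F(z)\|}-w\Big\|\lesssim\frac{\xi^\nu}f.$$

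Since $\ell\lesssim f$, Step 3 gives $\|x_+-z^*\|\lesssim\xi+\xi^\nu$. Therefore $\|F(x_+)\|\le qf+O(\xi^{\nu^2})$. As $f\le\|F(x_0)\|$, every such $z$ is acceptable when $c$ is sufficiently small, independently of $k$.

By (20), an iteration then takes $O(\log(2+1/f))$ evaluations. While the error exceeds $\varepsilon$ we have $f\ge\eta\varepsilon$, and by (19) there are $O(\log(1/\varepsilon))$ such iterations. □

## 5 Conclusions

Among moduli of continuity, the Lipschitz condition in the linear convergence theorem of [6] is necessary for the spectral direction, whatever the step sizes, when the relaxation factors are bounded away from 2. With continuity alone, the error can be at least of order $1/\log k$. For unconstrained problems, any cone of directions around the negative residual restores linear convergence in iterations, but not in evaluations.

Two gaps remain. We have not shown that the lower bounds in Theorems 3.1 and 3.2 are the strongest possible, and the exact order for rule (B) with $1/2<\nu<1$ is not determined.
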